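# CONTINUOUS SELECTION OF ROOTS AND UNIQUENESS OF M-FUNCTIONALS

Claude

*Autonomous unpublished manuscript*

Key Words: M-estimators, Multiple roots, Selection functional, Weak continuity, Fréchet differentiability, Likelihood equations, Breakdown point, Invariance of domain.

Mathematics subject classification (Amer. Math. Soc.): primary 62G35; secondary 62F10, 54C65.

Abbreviated Title: Continuous Selection of Roots.

## 1. INTRODUCTION

Clarke (1983, 1986) gave conditions under which a root of a system of estimating equations is a weakly continuous and Fréchet differentiable functional near a parametric model, even when the psi function has corners. Since there are often other roots, a selection functional was used to say which root is the estimator. That theory is local. However, the last section of Clarke (1986) points out that continuity is also wanted at the empirical distribution, as a protection against rounding errors, and nothing guarantees that the data lie in the neighbourhood which the theory supplies. The rules in use include the global minimizer of a loss, the root nearest the median, and the limit of an iteration from a robust start; see Small, Wang and Yang (2000). When one of these rules is found to jump, it is natural to look for a better one.

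In this paper it is shown that the jumps belong to the equations and not to the rule. Take any convex class of distributions for which the equations are continuous in the parameter, and a connected region of parameter values on which they are nondegenerate in the sense of Definition 2.2. Then *a continuous selection of roots exists if and only if no distribution in the class has two roots in the region*. This holds in every dimension, without differentiability and without a loss function.

The obstruction is already present in finite samples. Suppose that some distribution has two separated roots, that the model root is isolated, and that a uniform law of large numbers holds. Consider any estimator which solves the equations, even approximately, and is consistent at the model. For all large $n$ there is a distribution under which two independent samples give estimates a fixed distance apart with probability at least $1/2$. If psi is bounded and the observation space is path connected, the estimator also jumps by a fixed amount under an arbitrarily small change in one observation.

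To fix notation, let $\mathcal G$ be the set of distributions on a separable metric space $R$, and let $\Theta$ be an open subset of Euclidean space $E^r$. For $\psi:R\times\Theta\to E^r$, measurable in its first argument, the equations are

$$K_G(\tau)=\int_R\psi(x,\tau)\,dG(x)=0. \tag{1.1}$$

A solution is called a root of $G$. An M-functional assigns to $G$ one of its roots, or the value $\infty$. An M-estimator solves (1.1) at the empirical distribution $F_n$ of the observations.

Instability has been established before for particular estimators and particular problems. Freedman and Diaconis (1982) found distributions at which redescending location estimators oscillate. Hettmansperger and Sheather (1992) exhibited the instability of least median of squares. Ellis (1991) used topology to show that plane fitting must have singularities. These results do not give a criterion for general equations and all selection rules.

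The closest ideas come from other subjects. Asplund (1969) proved that a set in Hilbert space with a continuous nearest point map is convex. Ricceri (2017) deduces the existence of two global minima from a minimax gap. The device of regarding all solutions of all the equations as one connected manifold with linear fibres is that of Balasko (1975), for economic equilibria. Chase, Moran and Yehudayoff (2023) use a topological argument to limit the replicability of learning algorithms, and Theorem 4.2 is in the same spirit.

Section 2 gives the conditions and the topological results that are needed. Section 3 treats functionals, and section 4 treats estimators. Section 5 gives applications, among them an extension of the breakdown bound $1/(d+1)$ of Maronna (1976) from monotone equations for location and scatter to continuous selections from non-monotone ones. The proof of Lemma 4.1 is in the appendix.

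## 2. A DISCUSSION OF DEFINITIONS AND CONDITIONS S

Throughout, $\mathcal N\subset\mathcal G$ is convex. It may consist of all distributions, the finitely supported ones, those with densities, or a gross error neighbourhood of a model.

**Definition 2.1:** *A simplex in $\mathcal N$ is a family $G_p=\sum_{j=0}^m p_jH_j$, where $H_0,\dots,H_m\in\mathcal N$ and $p$ ranges over the set $\Delta$ of probability vectors.*

Write $K_p$ for $K_{G_p}$, $e_j$ for the vertex corresponding to $H_j$, and $\Delta^\circ$ for the set of $p$ with all coordinates positive. For vectors $v$ whose coordinates sum to zero put $A(\tau)v=\sum v_jK_{H_j}(\tau)$, so that

$$K_{p+v}(\tau)=K_p(\tau)+A(\tau)v. \tag{2.1}$$

**Definition 2.2:** *The equations are nondegenerate at $\tau$ if $0$ is an interior point of the convex set $\{K_G(\tau):G\in\mathcal N\}$. The set of such $\tau$ is denoted by $\Theta_0$, and $\Theta_1$ is a fixed connected component of $\Theta_0$.*

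Remark 2.1: Suppose the equations are Fisher consistent for a family $\{F_\tau\}$, and $\psi(X,\tau)$ has a nonsingular covariance matrix under $F_\tau$. Then $0$ is interior to the convex hull of $\psi(R,\tau)$. Otherwise a nontrivial linear combination of the components of $\psi$ would be nonnegative with mean zero, and so would vanish almost surely. Hence $\Theta_1=\Theta$ if $\Theta$ is connected and $\mathcal N$ contains the finitely supported distributions. In particular this applies to regular likelihood equations. In general the restriction to one component is needed, as $\psi(x,\tau)=x-\tau^2$ on $R=[1,4]$ shows.

**Definition 2.3:** *A selection is a map $T$ from $\mathcal N$ to the one point compactification $\Theta_1\cup\{\infty\}$, not identically $\infty$, such that $T[G]$ is a root of $G$ whenever $T[G]\neq\infty$.*

Any M-functional taking some value in $\Theta_1$ gives a selection when its values outside $\Theta_1$ are replaced by $\infty$, and this replacement preserves continuity. We say that $T$ is *continuous on simplices* if $p\mapsto T[G_p]$ is continuous for every simplex. This is weaker than continuity in the Prokhorov, Lévy, Kolmogorov or total variation metric.

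<u>Conditions S</u>:

$S_1$: For every $G\in\mathcal N$, $K_G$ is finite and continuous on $\Theta$.

$S_2$: For every $G\in\mathcal N$ and $\tau\in\Theta$,
$$\int_R\sup_{|\sigma-\tau|\le h}|\psi(x,\sigma)-\psi(x,\tau)|\,dG(x)\to0\quad\text{as }h\downarrow0.$$

$S_3$: A distribution $F\in\mathcal N$ has an isolated root $\theta\in\Theta_1$.

$S_4$: There are $G^*\in\mathcal N$ and a compact $V\subset\Theta_1$ such that $G^*$ has a root $\tau_1$ inside $V$, a root $\tau_2\in\Theta_1\setminus V$, and no root on the boundary $\partial V$.

Remark 2.2: Condition $S_1$ is assumed from now on. The others are used only for the results of section 4, where suprema over $\tau$ are taken to be measurable. Condition $S_2$ is of the type used by Huber (1967) for consistency. It allows $\psi$ to be discontinuous when the distributions have densities. Condition $S_4$ holds if some distribution has two roots in $\Theta_1$ and one of them is isolated.

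A continuous map from a sphere in $E^r$ to $E^r\setminus\{0\}$ is called *essential* if every continuous extension to the ball has a zero. This property is unchanged by homotopies which avoid $0$. The following classical results are used; for the last see Hurewicz and Wallman (1941, Chapters III, IV and VI).

**Proposition 2.1** (Brouwer): *A continuous injection between topological manifolds of the same dimension, without boundary, is an open map.*

**Proposition 2.2** (Borsuk): *An odd continuous map from a sphere centred at the origin of $E^r$ to $E^r\setminus\{0\}$ is essential.*

**Proposition 2.3:** *The complement of a closed set of topological dimension at most $m-2$ in a connected $m$-manifold is connected and dense. If a continuous map from a $\sigma$-compact metric space to a metric space has discrete fibres, the inverse image of a closed set of dimension at most $k$ has dimension at most $k$.*

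**Lemma 2.1:** *The set $\Theta_0$ is open. For each compact $D\subset\Theta_0$ there is a simplex, whose vertices may include any finitely many given members of $\mathcal N$, with the following property. There are $q(\tau)\in\Delta^\circ$ and linear maps $L(\tau)$ from $E^r$ into the vectors with zero sum, both continuous in $\tau\in D$, such that*

$$K_{q(\tau)}(\tau)=0,\qquad A(\tau)L(\tau)=I.$$

Proof of Lemma 2.1: If $\tau\in\Theta_0$, then $0$ is interior to the convex hull of finitely many vectors $K_H(\tau)$ with $H\in\mathcal N$. By $S_1$ the same distributions serve for all nearby $\tau$. So $\Theta_0$ is open, and by compactness one finite set $H_0,\dots,H_m$ serves throughout $D$. Further vertices can be added freely.

Each $A(\tau)$ is then onto, and we take $L=A'(AA')^{-1}$. An interior point of a convex hull is a combination with all weights positive, so for each $\tau\in D$ there is $q_\tau\in\Delta^\circ$ with $K_{q_\tau}(\tau)=0$. For $\sigma$ near $\tau$ the point $q_\tau-L(\sigma)K_{q_\tau}(\sigma)$ lies in $\Delta^\circ$, and by (2.1) it has the root $\sigma$. A partition of unity combines these local solutions into $q$. ∎

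**Lemma 2.2:** *Let $f$ be continuous from the ball $|y|\le a$ in $E^r$ to $E^r$, with $f(y)\ne f(y')$ whenever $|y-y'|\ge a$. Then $f-f(0)$ is essential on the sphere $|y|=a$.*

Proof of Lemma 2.2: The homotopy $f(y)-f(-sy)$, $0\le s\le1$, does not vanish on the sphere, and it ends in an odd map. Apply Proposition 2.2. ∎

## 3. CONTINUITY AND UNIQUENESS OF FUNCTIONAL SOLUTIONS

<u>Theorem 3.1</u>: *Under $S_1$ the following are equivalent.*

*(a) Some selection is continuous on simplices.*

*(b) No $G\in\mathcal N$ has more than one root in $\Theta_1$.*

*When they hold there is only one such selection. It equals the root in $\Theta_1$ when this exists, and $\infty$ otherwise. It satisfies $T[G_k]\to T[G]$ whenever $K_{G_k}\to K_G$ uniformly on compact subsets of $\Theta_1$.*

Proof of Theorem 3.1: Let $T$ be continuous on simplices, and choose $F$ with $T[F]\in\Theta_1$. Let $\tau_1\in\Theta_1$ be any root of any $G\in\mathcal N$. We show that $T[G]=\tau_1$.

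Take a connected open set $O$ containing $T[F]$ and $\tau_1$, whose closure is a compact subset of $\Theta_1$. Apply Lemma 2.1 to this closure with $H_0=F$ and $H_1=G$, and put

$$Z=\{(\tau,p)\in O\times\Delta^\circ:K_p(\tau)=0\}.$$

For $\tau$ near a given $\tau_0$, the map $A(\tau)$ is invertible on the range of $L(\tau_0)$. By (2.1) the equation therefore determines $r$ coordinates of $p$ as continuous functions of $\tau$ and the other $m-r$ coordinates. So $Z$ is a topological manifold of dimension $m$. It is connected, since each $(\tau,p)\in Z$ is joined to $(\tau,q(\tau))$ by a segment in $Z$, and $O$ is connected.

Consider the set of selected roots

$$Z_T=\{(\tau,p)\in Z:T[G_p]=\tau\}.$$

It is nonempty, since $T[G_p]\in O$ for $p$ near $e_0$. It is closed in $Z$ by continuity. It is also the image of the open set $\{p\in\Delta^\circ:T[G_p]\in O\}$, of dimension $m$, under the continuous injection $p\mapsto(T[G_p],p)$. By Proposition 2.1 it is open in $Z$. Hence $Z_T=Z$.

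For $0<s\le1$ the point $p=(1-s)e_1+sq(\tau_1)$ lies in $\Delta^\circ$ and has the root $\tau_1$. So $T[G_p]=\tau_1$, and letting $s\downarrow0$ gives $T[G]=\tau_1$. This proves (b) and identifies $T$.

Conversely assume (b), and define $T$ as in the statement. It is a selection, because every point of $\Theta_1$ is a root of some member of $\mathcal N$. Let $K_{G_k}\to K_G$ uniformly on compact sets. If $T[G]=\infty$, then eventually $G_k$ has no root in any given compact subset of $\Theta_1$, so $T[G_k]\to\infty$.

Suppose $T[G]=\tau_0\in\Theta_1$, and let $B\subset\Theta_1$ be any closed ball centred at $\tau_0$. It suffices to show that $K_G$ is essential on $\partial B$. For then so is $K_{G_k}$ for large $k$, and $T[G_k]\in B$.

Apply Lemma 2.1 to $B$ with $H_0=G$. Let $p=(1-s)e_0+sq(\tau_0)$, with $s>0$ so small that $|K_p-K_G|<|K_G|$ on $\partial B$. By (b) the only zero of $K_p$ in $B$ is $\tau_0$. It is therefore enough to show that $K_p$ is essential on a small sphere about $\tau_0$.

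Near $\tau_0$ the matrix $J(\tau)=A(\tau)L(\tau_0)$ satisfies $\|J(\tau)-I\|\le1/2$. Put $f(\tau)=J(\tau)^{-1}K_p(\tau)$. For $\tau$ near $\tau_0$ the point $p-L(\tau_0)f(\tau)$ lies in $\Delta$, and by (2.1) it has the root $\tau$. So (b) forces $f$ to be one to one near $\tau_0$. By Lemma 2.2, $f$ is essential on small spheres. Since $|K_p-f|\le|f|/2$, so is $K_p$.

Finally, convergence within a simplex implies uniform convergence of $K_p$ on compact sets. This gives (a). ∎

Remark 3.1: Suppose $\psi$ is jointly continuous and is bounded on $R\times D$ for each compact $D$, as in condition $A_1'$ of Clarke (1986). Then weak convergence of $G_k$ gives uniform convergence of $K_{G_k}$ on compact sets. In that case (a) and (b) are also equivalent to the existence of a weakly continuous selection.

It might be hoped that the discontinuities could at least be confined to a set thin enough to be avoided. When roots are isolated they must have codimension at most one.

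<u>Theorem 3.2</u>: *Suppose that all roots in $\Theta_1$ of members of $\mathcal N$ are isolated, and that some $G\in\mathcal N$ has two of them. Let $\theta\in\Theta_1$ be a root of $F\in\mathcal N$. There is a simplex, of dimension $m$ say, with the following property. If a selection has $T[F]=\theta$ and is continuous at $F$ within the simplex, then the closure $N$ in $\Delta^\circ$ of the set of discontinuities of $p\mapsto T[G_p]$ has dimension at least $m-1$.*

Proof of Theorem 3.2: Let $\tau_1,\tau_2$ be the two roots. Construct the simplex and $Z$ as above, with $O$ containing $\theta,\tau_1,\tau_2$. Suppose $\dim N\le m-2$. The projection from $Z$ to $\Delta^\circ$ has discrete fibres, so by Proposition 2.3 the set

$$Z'=\{(\tau,p)\in Z:p\notin N\}$$

is connected and dense in $Z$. As before, $Z_T\cap Z'$ is nonempty, open and closed in $Z'$. Thus $Z'\subset Z_T$.

Let $V$ be a closed ball about $\tau_1$ containing no other root of $G$. Let $U$ be the intersection of $\Delta^\circ$ with a ball about $e_1$, so small that $K_p$ has no zero on $\partial V$ for $p\in U$. The set $U\setminus N$ is connected, and on it $T[G_p]$ is continuous and avoids $\partial V$.

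On the other hand, for $j=1,2$ and small $s>0$, the point $(\tau_j,(1-s)e_1+sq(\tau_j))$ belongs to $Z$ and has its second coordinate in $U$. These points are limits of points of $Z'$. So on $U\setminus N$ the selection takes values both inside and outside $V$, a contradiction. ∎

The next result concerns differentiability. The weakest form of it, if required at every distribution, already forces uniqueness.

<u>Theorem 3.3</u>: *Let $T$ be a selection which never takes the value $\infty$. Write $T_s=T[(1-s)G+sH]$ for $G,H\in\mathcal N$ and $0\le s\le 1$.*

*(i) If every $T[G]$ is an isolated root, and $T_s$ is continuous in $s$ for all $G,H$, then $T[G]$ is the only root of $G$ in $\Theta_1$.*

*(ii) Suppose that every $K_G$ is differentiable on $\Theta_1$, and that $T_s$ has a right derivative at $s=0$ for all $G,H$. Then again $T[G]$ is the only root in $\Theta_1$. The Jacobian $M_G$ of $K_G$ at $T[G]$ is nonsingular, and the derivative is $-M_G^{-1}K_H(T[G])$.*

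Proof of Theorem 3.3: (i) Fix a point $p$ of a simplex, and a small sphere about $T[G_p]$ on which $K_p$ does not vanish. No $K_{p'}$ vanishes on this sphere for $p'$ in a small ball about $p$. Continuity along the segment from $p$ to $p'$ keeps $T[G_{p'}]$ inside the sphere. So $T$ is continuous on simplices, and Theorem 3.1 applies.

(ii) Let $\dot T$ be the derivative. Divide $(1-s)K_G(T_s)+sK_H(T_s)=0$ by $s$ and let $s\downarrow0$. This gives

$$M_G\dot T+K_H(T[G])=0.$$

As $H$ varies the second term covers a neighbourhood of $0$. Hence $M_G$ is nonsingular and the root is isolated. At each point of a segment there are derivatives towards both of its ends, so $T$ is continuous on segments. Now use (i). ∎

Remark 3.2: For continuously differentiable $K_G$, part (ii) shows that the rank condition $A_3'$ of Clarke (1986) is necessary at every root in $\Theta_1$. Theorem 4.1 of that paper, read with $G$ in place of $F_\theta$, then gives Fréchet differentiability wherever its remaining conditions hold. These are $A_1'$, $A_2'$, $A_4'$ and its equation (4.1).

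## 4. INSTABILITY IN FINITE SAMPLES

An estimator need not come from a functional, and an empirical distribution only approximates a point of a simplex. We therefore need a form of Theorem 3.1 which tolerates small errors in the equations and small jumps.

**Lemma 4.1:** *Assume $S_1$, $S_3$ and $S_4$. There are a simplex with $H_0=F$, a compact $D\subset\Theta_1$, and positive numbers $\kappa_0,\delta_0,c_0$ such that no function $t:\Delta\to E^r$ has all three of the following properties:*

*(1) $|t(e_0)-\theta|\le\kappa_0$;*

*(2) $|K_p(t(p))|\le\delta_0$ whenever $t(p)\in D$;*

*(3) each $p$ has a neighbourhood on which $|t(p')-t(p)|\le c_0$.*

For this simplex let $X_{ij}$, $i\ge1$, $0\le j\le m$, be independent, with $X_{ij}$ distributed as $H_j$. Cover $D$ by finitely many small balls and use $S_2$ and the strong law. This shows that for each $j$ the partial sums of $\psi(X_{ij},\tau)-K_{H_j}(\tau)$ of length $k$ are almost surely $o(k)$, uniformly on $D$. Consequently

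$$\frac1n\max_j\ \max_{k\le n}\ \sup_{\tau\in D}\Big|\sum_{i\le k}\{\psi(X_{ij},\tau)-K_{H_j}(\tau)\}\Big|\to0\quad\text{almost surely}. \tag{4.1}$$

In both theorems below the constants do not depend on the estimator. The hypotheses on $T_n$ hold for all large $n$ if it solves the equations whenever its value is in $\Theta_1$, and is consistent for $\theta$ at the single distribution $F$.

<u>Theorem 4.1</u>: *Assume $S_1$–$S_4$. Suppose $R$ is path connected, and $\psi$ is bounded on $R\times D$ for each compact $D\subset\Theta_1$. There are a compact $D\subset\Theta_1$ and positive $\kappa,\delta,c,n_0$ for which the following holds. Let $n\ge n_0$, and let $T_n:R^n\to E^r$ be measurable and satisfy*

$$P_F(|T_n-\theta|\le\kappa)\ge\tfrac12,\qquad |K_{F_n}(T_n)|\le\delta\ \text{ whenever }T_n\in D.$$

*Then for every $\eta>0$ there are two samples which differ in only one observation, by less than $\eta$, and whose estimates differ by at least $c$.*

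Proof of Theorem 4.1: Take $\kappa=\kappa_0$, $\delta=\delta_0/2$ and $c=c_0/(2m)$. We construct a sample $x(p)$ depending continuously on $p\in\Delta$.

Given the $X_{ij}$, choose for each $i\le n$ a path $\gamma_i:[0,m]\to R$ with $\gamma_i(j)=X_{ij}$. Put $s_0=0$, $s_j=n(p_0+\dots+p_{j-1})$ for $1\le j\le m+1$, and

$$x_i(p)=\gamma_i\Big(\sum_{j=1}^m\min\{1,\max(0,i-s_j)\}\Big).$$

Then $x_i(p)=X_{ij}$ when $s_j+1\le i\le s_{j+1}$, and this accounts for all but at most $m$ indices. In particular $x(e_0)$ is a sample from $F$.

Let $F_{n,p}$ be the empirical distribution of $x(p)$. By (4.1) and the boundedness of $\psi$, there is an $n_0$ such that for $n\ge n_0$, with probability greater than $1/2$ and for any choice of paths,

$$\sup_{p\in\Delta}\ \sup_{\tau\in D}|K_{F_{n,p}}(\tau)-K_p(\tau)|\le\delta. \tag{4.2}$$

So we may fix a realization for which (4.2) holds and $|T_n(x(e_0))-\theta|\le\kappa$. The function $t(p)=T_n(x(p))$ then has properties (1) and (2) of Lemma 4.1.

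Suppose the conclusion fails for some $\eta$. For $p'$ near $p$, the samples $x(p')$ and $x(p)$ can differ only at indices lying in one of the intervals $[s_j,s_j+1]$, $1\le j\le m$. There are at most $2m$ such indices, and each difference is less than $\eta$. Changing them one at a time gives $|t(p')-t(p)|\le2mc=c_0$. This is property (3), and Lemma 4.1 is contradicted. ∎

Theorem 4.1 would matter less if the offending samples were improbable under every distribution. The next theorem shows that the instability is visible with high probability, and that randomization does not remove it. Neither boundedness of $\psi$ nor connectedness of $R$ is needed.

<u>Theorem 4.2</u>: *Assume $S_1$–$S_4$. There are a simplex in $\mathcal N$, a compact $D\subset\Theta_1$, and positive $\kappa,\delta,c,n_0$ for which the following holds. Let $n\ge n_0$, and let $T_n$ be a possibly randomized estimator with values in $E^r$ such that*

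$$P_F(|T_n-\theta|\le\kappa)\ge\tfrac12,\qquad P_G\big(T_n\in D,\ |K_{F_n}(T_n)|>\delta\big)\le\tfrac14$$

*for all $G$ in the simplex. Then for some $G$ in the simplex,*

$$\sup_{z\in E^r}P_G(|T_n-z|<c)\le\tfrac12. \tag{4.3}$$

*In particular, estimates from two independent samples from $G$ differ by at least $c$ with probability at least $1/2$.*

Proof of Theorem 4.2: Take $\kappa=\kappa_0/2$, $\delta=\delta_0/2$ and $c=\min(c_0,\kappa_0)/4$. Write $P_p$ for probability under $G_p$.

Up to its order, a sample from $G_p$ consists of initial segments of the sequences $(X_{ij})_{i\ge1}$ with multinomial lengths. By (4.1) and Chebyshev's inequality for these lengths, there is an $n_0$ such that for $n\ge n_0$ and all $p$,

$$P_p\Big(\sup_{\tau\in D}|K_{F_n}(\tau)-K_p(\tau)|>\delta\Big)\le\tfrac14.$$

Hence $P_p(T_n\in W_p)\ge1/2$, where $W_p$ is the set of $\tau$ such that either $\tau\notin D$ or $|K_p(\tau)|\le\delta_0$.

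Suppose (4.3) fails throughout the simplex. Then for each $p$ there is an open ball $B_p$ of radius $c$ with $P_p(T_n\in B_p)>1/2$. This ball must meet $W_p$. Choose $t(p)\in B_p\cap W_p$, so that property (2) of Lemma 4.1 holds.

The ball $B_{e_0}$ also meets the closed ball of radius $\kappa$ about $\theta$. So $|t(e_0)-\theta|\le\kappa+2c\le\kappa_0$, which is property (1).

For fixed $n$ the probability $P_{p'}(T_n\in B_p)$ is a polynomial in $p'$, and so it exceeds $1/2$ for $p'$ near $p$. For such $p'$ the balls $B_p$ and $B_{p'}$ intersect, and $|t(p')-t(p)|<4c\le c_0$. This is property (3), and Lemma 4.1 is contradicted.

The last assertion follows from (4.3) by conditioning on one of the two estimates. ∎

Remark 4.1: The distribution in (4.3) may depend on $n$. By compactness of $\Delta$ these distributions have a limit point $G$ in the simplex. A sequence $\{T_n\}$ satisfying the hypotheses cannot both converge in probability to a constant under this $G$ and be qualitatively robust there in the sense of Hampel (1971). The two properties together would contradict (4.3).

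Remark 4.2: The bound $1/2$ in (4.3) cannot be lowered in general. Let $R=[-1,1]^2$, $\mathcal N=\mathcal G$ and $\psi(x,\tau)=\tau^3-x_1\tau-x_2$. Conditions S hold, with $F$ and $G^*$ the point masses at $(-1,0)$ and $(1,0)$. Let $T_n$ minimize the quartic whose derivative is $K_{F_n}$. Uniformly in $G$, with probability tending to one, the population quartic at $T_n$ is within $o(1)$ of its minimum. The set on which this is so consists of at most two intervals, of uniformly small length. The left side of (4.3) is therefore at least $1/2-o(1)$ for every fixed $c$, uniformly in $G$.

## 5. EXAMPLES AND CONCLUSION

Consider first the three part redescender of Hampel for location, with $\mathcal N=\mathcal G$. Here $\Theta_1$ is the real line, and the standard normal distribution has an isolated root at $0$. A distribution with two equal and sufficiently distant atoms has an isolated root at each atom. So conditions S hold, and Theorems 3.1, 4.1 and 4.2 apply. They apply to the root nearest the median, used in Clarke (1986), and equally to any rule that might replace it. The same is true of the Cauchy likelihood equation for location, for which two equal atoms more than two units apart give three roots.

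When the equations come from a loss function, Theorem 3.1 relates global minima to all the other stationary points.

**Corollary 5.1:** *Suppose $\Theta_1=\Theta$. Let $K_G$ be the gradient of a risk $Q_G(\tau)=\int\ell(x,\tau)\,dG(x)$ which, for each $G\in\mathcal N$, tends to $+\infty$ as $\tau$ leaves the compact subsets of $\Theta$. If every $Q_G$ has only one global minimizer, then no $Q_G$ has any other stationary point.*

Proof of Corollary 5.1: On a simplex $Q_{G_p}\ge\min_jQ_{H_j}$, and the minimum of $Q_{G_p}$ is bounded above. So the minimizers lie in one compact set. By joint continuity, a limit of minimizers is a minimizer for the limiting $p$. The unique minimizer is thus a selection continuous on simplices, and Theorem 3.1 applies. ∎

Under these hypotheses a single saddle point or spurious local extremum, at one distribution, implies a tie between global minima at some distribution.

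Theorem 3.1 also determines how far the local theory of Clarke (1986) can extend. Let $\psi$ be bounded and continuous, and let $\mathcal N=\{(1-\epsilon)F+\epsilon H:H\in\mathcal G\}$. Put $\lambda=(1-\epsilon)/\epsilon$. Then $\Theta_0$ is the set of $\tau$ for which $-\lambda K_F(\tau)$ is interior to the convex hull of $\psi(R,\tau)$. A weakly continuous selection exists on this neighbourhood if and only if there are no distinct $\tau,\tau'\in\Theta_1$ with

$$-\lambda\big(K_F(\tau),K_F(\tau')\big)\in\operatorname{co}\{(\psi(x,\tau),\psi(x,\tau')):x\in R\}.$$

This criterion involves only $F$, $\epsilon$ and $\psi$.

With leverage points no neighbourhood need be small enough. In regression with known scale let $\psi((z,y),\tau)=z\psi_0(y-z'\tau)$, where $\psi_0$ is the bisquare, supported on $[-k,k]$. Under $F$ let $y$ be standard normal and independent of $z$, with $Ezz'$ finite and nonsingular. Fix any $0<\epsilon<1$, and take $\mathcal N$ as above but with $H$ finitely supported.

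Then $\Theta_1=E^r$, and $K_F(\tau)=-M\tau+o(|\tau|)$ with $M$ positive definite. Choose a small $\tau_2\ne0$ for which $v=-K_F(\tau_2)$ satisfies $v'\tau_2>0$. For large $b$ there is a $u\in(0,k)$ with $b\psi_0(u)=\lambda$. Contamination at the point $(bv,\ bv'\tau_2+u)$ makes $\tau_2$ a root. For large $b$ it has no effect on the equations near $0$, which remains an isolated root. Conditions S therefore hold, and Theorem 4.2 applies within every gross error neighbourhood of the model, however small.

The last example is location and scatter in $E^d$. Let $\tau=(\mu,\Sigma)$ with $\Sigma$ positive definite, put $z=\Sigma^{-1/2}(x-\mu)$, and let

$$\psi(x,\tau)=\psi_0(z)=\big(u_1(|z|)z,\ \ u_2(|z|)zz'-u_3(|z|)I\big), \tag{5.1}$$

where the second component is regarded as a symmetric matrix. Maronna (1976) obtained the breakdown bound $1/(d+1)$ for equations with monotone weights; see also Tyler (2014). S-estimators exceed this bound. They solve equations of the form (5.1) that have several roots (Lopuhaä 1989). Dudley, Sidenko and Wang (2009) remark on how few location and scatter functionals are known to be continuous on a large domain. The following gives a reason. Neither monotonicity of the weights nor equivariance of the selection is assumed.

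**Corollary 5.2:** *Let the $u_i$ be continuous, let $\psi_0$ be bounded, and let $0$ be interior to the convex hull of the range of $\psi_0$. Let $\mathcal N$ be the distributions with densities, and let $T$ be a selection continuous on simplices. Then for each $\epsilon\in(1/(d+1),1)$ there is an $F\in\mathcal N$ such that the scatter part of $T$ is unbounded on $\{(1-\epsilon)F+\epsilon H:H\in\mathcal N\}$.*

Proof of Corollary 5.2: Point masses are weak limits of members of $\mathcal N$. So the convex set $\{K_H(0,I):H\in\mathcal N\}$ contains a ball about $0$. The same holds at every $\tau$ by an affine change of variable, and hence $\Theta_1=\Theta$. By Theorem 3.1, every root of every $G\in\mathcal N$ equals $T[G]$.

The function $\chi(s)=s^2u_2(s)/d-u_3(s)$ is $1/d$ times the trace of the second component of $\psi_0$. It takes both signs, and so vanishes at some $s_0>0$. Put $w=(s_0,0,\dots,0)'$, and let $Y$ be uniform on $\{|z|=s_0,\ z_1=-s_0/d\}$. The distribution

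$$G_0=\frac d{d+1}\mathcal L(Y)+\frac1{d+1}\delta_w$$

is concentrated on $|z|=s_0$. It has mean $0$ and second moment matrix $(s_0^2/d)I$. Therefore $K_{G_0}(0,I)=0$.

Let $\xi$ be standard normal in $E^d$ and independent of $Y$. For $0<a\le\eta$ let $F_a$ be the law of $Y+(a\xi_1,\eta\xi_2,\dots,\eta\xi_d)'$, and put

$$G_a=\frac d{d+1}F_a+\frac1{d+1}\mathcal L(w+\eta\xi).$$

Choose $\alpha>0$ with $(1-\alpha)d/(d+1)>1-\epsilon$. As $\eta\to0$ we have $K_{G_a}(0,I)\to0$, uniformly in $a\le\eta$. So we can fix $\eta$ such that for every $a\le\eta$ there is an $H_a\in\mathcal N$ for which $(1-\alpha)G_a+\alpha H_a$ has the root $(0,I)$. This mixture is an $\epsilon$-contamination of $F_a$.

Now apply the affine map which stretches the first coordinate about $-s_0/d$ by the factor $\eta/a$. It carries $F_a$ to the fixed distribution $F=F_\eta$. Roots of (5.1) transform with the data, so the image of the mixture is an $\epsilon$-contamination of $F$ having a root with $\Sigma_{11}=(\eta/a)^2$. This root is the value of $T$. Let $a\to0$. ∎

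The bound is attained by the multivariate Cauchy likelihood equations. At distributions with densities these have a unique root, with breakdown point $1/(d+1)$ (Dümbgen and Tyler 2005).

These results do not conflict with the local theory, which applies on neighbourhoods small enough for the root to be locally unique. They show that on a convex class and a nondegenerate region this uniqueness is necessary, so that a selection functional cannot supply continuity where the equations lack it. The constants $c$ and $n_0$ of section 4 have not been made explicit. The proofs depend on the linearity of (1.1) in $G$, and do not apply to equations which are nonlinear in the distribution. An estimator that is to be stable over a class containing separated roots must at some samples cease to be even an approximate root of the given equations.

## 6. APPENDIX

Proof of Lemma 4.1: The constants are chosen first. A function with properties (1)–(3) is then made continuous, and is shown to take both of the values $\tau_1,\tau_2$ near $G^*$.

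*Choice of constants.* Choose $\kappa_0$ so that the closed ball $B$ of radius $2\kappa_0$ about $\theta$ lies in $\Theta_1$ and contains no other root of $F$. Let $D_0$ be the union of $B$, $V$, and paths in $\Theta_1$ from $\theta$ to $\tau_1$ and to $\tau_2$. Let $D\subset\Theta_1$ be a compact neighbourhood of $D_0$. Take the simplex, $q$ and $L$ of Lemma 2.1 for $D$, with $H_0=F$ and $H_1=G^*$.

Let $B'\subset B$ be a smaller open ball about $\theta$ on which

$$\|A(\tau)L(\theta)-I\|\le\tfrac12. \tag{6.1}$$

By $S_3$, $S_4$ and compactness, there are $b>0$ and convex, relatively open neighbourhoods $U_0$ of $e_0$ and $U_1$ of $e_1$ in $\Delta$ such that

$$|K_p|>b\ \text{ on }B\setminus B'\ \text{ for }p\in U_0,\qquad |K_p|>b\ \text{ on }\partial V\ \text{ for }p\in U_1. \tag{6.2}$$

Fix $p^0\in U_0\cap\Delta^\circ$. For $j=1,2$ fix a point $p^j=(1-s)e_1+sq(\tau_j)$ of $U_1$ with $s>0$. Then $p^j\in\Delta^\circ$ and $K_{p^j}(\tau_j)=0$.

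Let $C$ be the convex hull of $q(D)\cup\{p^0,p^1,p^2\}$, which is a compact subset of $\Delta^\circ$. Let $\Lambda$ be the convex hull of the maps $L(\tau)$, $\tau\in D$. Choose $a>0$ so small that, for all $L\in\Lambda$ and $|y|\le a$,

$$p+Ly\in\Delta\ \ (p\in C),\qquad p^0+Ly\in U_0,\qquad p^j+Ly\in U_1\ \ (j=1,2).$$

Put $\delta_1=\min(b,a/5)$ and $\delta_0=\delta_1/2$. Finally choose $c_0\le\kappa_0$ so small that, whenever $\tau\in D_0$ and $|\sigma-\tau|\le c_0$, we have $\sigma\in D$ and $|K_p(\sigma)-K_p(\tau)|\le\delta_0$ for all $p\in\Delta$.

*Reduction to a continuous function.* Suppose $t$ has properties (1)–(3). Cover $\Delta$ by finitely many of the neighbourhoods in (3), belonging to points $p_{(k)}$, and take a subordinate partition of unity $\{\phi_k\}$. The function $g=\sum_k\phi_k\,t(p_{(k)})$ is continuous, and $|g-t|\le c_0$. Hence $g(e_0)\in B$, and

$$|K_p(g(p))|\le\delta_1\quad\text{whenever }g(p)\in D_0. \tag{6.3}$$

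By (6.2) and (6.3) the connected set $g(U_0)$ avoids $B\setminus B'$. It meets $B$, so it lies in $B'$. In the same way

$$g(U_1)\cap\partial V=\emptyset. \tag{6.4}$$

*A homotopy invariant.* Call a triple $(\tau,p,L)\in D_0\times C\times\Lambda$ admissible if

$$|K_p(\tau)|\le\delta_1,\qquad\|A(\tau)L-I\|\le\tfrac12.$$

To it associate the continuous map

$$f(y)=g(p+Ly)-\tau,\qquad|y|\le a.$$

If $f(y)=0$, then (6.3) and (2.1) give $|K_p(\tau)+A(\tau)Ly|\le\delta_1$, and so $|y|\le4\delta_1<a$. Thus $f$ does not vanish on the sphere $|y|=a$. It follows that along a continuous path of admissible triples, if one of the maps $f$ is essential on this sphere, then all are.

*The invariant near the model.* Put $\tau^*=g(p^0)\in B'$. By (6.1) and (6.3) the triple $(\tau^*,p^0,L(\theta))$ is admissible. Suppose its map $f$ takes the same value at $y$ and $y'$, and let $\sigma\in B'$ be the corresponding value of $g$. Apply (6.3) at both points and subtract, to obtain

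$$|A(\sigma)L(\theta)(y-y')|\le2\delta_1.$$

By (6.1), $|y-y'|\le4\delta_1<a$. Since $f(0)=0$, Lemma 2.2 shows that $f$ is essential.

*Continuation to the two roots.* Fix $j\in\{1,2\}$, and move the triple in three stages.

1. Keep $\tau=\tau^*$, and move $(p,L)$ linearly from $(p^0,L(\theta))$ to $(q(\tau^*),L(\tau^*))$.
2. Move through the triples $(\tau,q(\tau),L(\tau))$, with $\tau$ running in $D_0$ from $\tau^*$ to $\theta$ and then to $\tau_j$.
3. Keep $\tau=\tau_j$ and $L=L(\tau_j)$, and move $p$ linearly from $q(\tau_j)$ to $p^j$.

For fixed $\tau$ the conditions for admissibility are convex in $(p,L)$, so every triple on this path is admissible. The map belonging to $(\tau_j,p^j,L(\tau_j))$ is therefore essential, and has a zero. That is, $\tau_j\in g(U_1)$.

The connected set $g(U_1)$ thus contains $\tau_1$, which is inside $V$, and $\tau_2$, which is outside $V$. This contradicts (6.4). ∎
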